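\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\tv}{d_{\rm TV}}

\title{The Cost of Generating One Clean Example from Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional generator trained on noisy labels is meant to produce correctly labeled examples. We ask how many noisy examples are needed to produce just one, when the confusion matrix is known and the law of the output is averaged over the training set. With clean labels one example is enough, since it can be copied. With noisy labels, in the worst case over distributions on a domain of $k$ points, the task is as hard as learning the whole distribution. For every fixed invertible confusion matrix other than a permutation, a small total variation error $\epsilon$ takes a training set of size $\Theta(k/\epsilon^2)$. For uniform label flipping we find the optimal error up to universal constants, jointly in the domain size, the number of classes, the noise level and the number of outputs. For H\"older densities and discriminators, apart from one critical smoothness, a single output again has the minimax rate of density estimation. These bounds apply to every conditional GAN. When the flipping rate is bounded away from zero, they show that the worst-case guarantee of the Robust Conditional GAN can be improved by at most a logarithm, even for this much weaker goal. The hardness depends on the unlabeled distribution being unknown: if it is known to be uniform, the cost drops to $k^{1-\Theta(\epsilon^2)}$ for fixed small $\epsilon$ and large $k$.
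\end{abstract}

\section{Introduction}

Conditional generative models are often trained on labels that are partly wrong. Thekumparampil, Khetan, Lin and Oh \cite{TKLO} model this as follows. A pair $(X,Y)$ is drawn from a distribution $P$ on $\cX\times[m]$, where $m\ge2$. The learner sees $(X,\tY)$, with $\Prob(\tY=j\mid X,Y=y)=C_{yj}$ for a row-stochastic \emph{confusion matrix} $C$. We write $\tP$ for the law of $(X,\tY)$. A conditional GAN that ignores the noise, which they call the \emph{Biased GAN}, aims at $\tP$. Their Robust Conditional GAN (RCGAN) passes generated labels through $C$ and so aims at $P$. For $N$ examples and a suitable discriminator class with $p$ parameters, their bounds give an error of order $\|C^{-1}\|_\infty\sqrt{p/N}$, up to a logarithm. For total variation on $\cX=[k]$, this is
\begin{equation}\label{eq:rcgan}
\|C^{-1}\|_\infty\sqrt{km/N}\,.
\end{equation}

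This guarantee concerns \emph{learning} $P$, which costs $\sqrt{km/N}$ even without noise. It does not tell us how hard it is to remove the noise. A user who wants a few correctly labeled examples needs no description of $P$, and may be content with training points that have been filtered or relabeled. Can such a user manage with far less data?

To make this precise, define a \emph{sampler} to be any randomized map $S$ from $N$ noisy examples to $n$ labeled examples. It may depend on $C$ and use unlimited computation. Let $S\tP^N$ be the law of its output on $N$ independent draws from $\tP$. For $\cX=[k]$, set
\begin{equation}\label{eq:delta}
\Delta_n(N,k)\;=\;\inf_S\,\sup_P\;\tv\big(S\tP^N,\,P^n\big)\,.
\end{equation}
This is Le Cam's deficiency \cite{LeCam} of $N$ noisy examples relative to $n$ clean ones. The case $n=1$ asks for very little. With clean labels, $\Delta_1=0$ for all $N\ge1$ and all $k$. Moreover, any trained generator $\widehat Q$ yields a sampler, by drawing from it once, and convexity gives
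\begin{equation}\label{eq:jensen}
d\big(P,\E\widehat Q\big)\;\le\;\E\,d\big(P,\widehat Q\big)
\end{equation}
for total variation and for every neural network distance $d$. A lower bound for samplers therefore holds for every architecture, loss and regularizer. Lower bounds for learning control the right side of \eqref{eq:jensen} and say nothing about the left.

\bigskip\noindent
{\bf Our contributions.}
All results below are worst-case over $P$, with $C$ known.

First, we solve \eqref{eq:delta} for the uniform flipping model used in the experiments of \cite{TKLO}. If each label is replaced by a uniformly random one with probability $\beta\in(0,1)$, then for $n\le N$
\[
\Delta_n(N,k)\;\asymp\;\min\Big\{1,\;n\beta,\;\frac{n}{1-\beta}\sqrt{\frac{\beta km}{N}}\Big\}
\]
with universal constants (Theorem~\ref{thm:flip}). When $\beta$ is bounded away from zero, a single output is thus already subject to the rate \eqref{eq:rcgan}.

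Second, we show how general this is. For every fixed $C$ of rank $m$, either each class has an observed label that certifies it and the cost is independent of $k$, or $\Delta_1\asymp\min\{1,\sqrt{k/N}\}$ (Theorem~\ref{thm:general}). In the second case, one output also has the same rate as learning for H\"older densities on $[0,1]^d$ and H\"older discriminators of any smoothness other than $d/2$ (Theorem~\ref{thm:holder}). When $N=o(k)$ we find the exact limiting error. Under uniform flipping with a fixed number of classes, it is the error of the ideal Biased GAN (Theorem~\ref{thm:exact}).

Third, for a fixed $C$ in the hard case, we determine what two relaxations save. If $P_X$ is known to be uniform, the error is governed by the \emph{largest} number of times a point occurs in the training set, in place of the average $N/k$ (Theorem~\ref{thm:uniform}). If the sampler may choose when to stop reading examples, the expected cost of a small error $\epsilon$ is $\Theta(k/\epsilon)$ (Theorem~\ref{thm:stop}).

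\bigskip\noindent
{\bf Related work.}
RCGAN builds on AmbientGAN \cite{BPD} and the projection discriminator \cite{MK}. A similar method appears in \cite{KUH}, and \cite{TOK} extends the guarantees to missing and uncertain labels. The finite sample guarantees in this line of work are upper bounds.

Lower bounds for learning through a known corruption are developed in \cite{vRW}, and the learning error for flipped labels is familiar from randomized response \cite{KBR}. Minimax rates for density estimation under adversarial losses are given in \cite{Liang,Singh}. For classification under instance-dependent noise, \cite{ZZGS} shows that ignoring the noise can be nearly optimal. These results bound an expected loss, which includes the fluctuations of the estimator. In \eqref{eq:delta} the fluctuations are averaged out and only the bias counts.

The closest earlier problem is the case $k=1$, which is a form of the Bernoulli factory problem \cite{KO}. Huber \cite{Huber} shows that turning a coin of bias $q$ into one of bias $Kq\le1-\epsilon$ takes order $1/\epsilon$ expected flips, for fixed $K>1$. The dependence on $\epsilon$ in Theorem~\ref{thm:stop} is the analogue of his result. Jacob and Thiery \cite{JT} study when nonnegative unbiased estimators exist. For $k>1$ the sampler can \emph{choose} the point that it labels, so the cost need not be $k$ times the cost for one coin. Theorem~\ref{thm:uniform} shows that this choice can save a power of $k$. Our main task is to rule out any saving when $P_X$ is unknown.

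Sampling has been compared with learning in other settings, including sampling correctors \cite{CGR}, sample amplification \cite{AGSV} and private sampling \cite{RSSS}. Each exhibits cases where sampling is cheaper. We are not aware of an earlier lower bound for \eqref{eq:delta} that grows with $k$. Our proofs use the coordinatewise averaging of Assouad \cite{Assouad} and the classical log-convexity of integrals of nonnegative functions. Cauchy--Schwarz inequalities are also used to bound bias in \cite{DSH}, under a constraint on the variance. Our only constraint is nonnegativity. Our upper bounds use standard tools, chiefly the unbiased correction of \cite{NDRT}.

\bigskip\noindent
{\bf Notation.}
We write $[k]=\{1,\dots,k\}$. Distributions on labels are row vectors, and $e_y$ is the point mass at $y$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. We allow $C$ to have more columns than rows, to cover the uncertain labels of \cite{TOK}. When $C$ has rank $m$, we fix a matrix $A$ with $CA=I$. For a discriminator class $\cF$, the neural network distance is $d_\cF(P,Q)=\sup_{f\in\cF}|\E_Pf-\E_Qf|$. The positive constants $c,K$ may change from line to line. They, and the constants hidden in $\asymp$, depend only on $C$ unless stated otherwise.

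\section{An optimal sampler for uniform flipping}\label{sec:sampler}

Let $\cX=[k]$, let $C$ have rank $m$, and let $n\le N$. The following sampler estimates the clean training set and then subsamples it.

\medskip\noindent
{\bf Debiasing step:} Form the array $\widehat H(x,y)=\sum_{i=1}^N\ind\{X_i=x\}\,A_{\tY_iy}$. It is an unbiased estimate of the clean counts, but it can have negative entries.

\medskip\noindent
{\bf Rounding step:} Among nonnegative integer arrays with total $N$, find an array $H'$ closest to $\widehat H$ in $\ell_1$.

\medskip\noindent
{\bf Sampling step:} Draw $n$ examples without replacement from the multiset with counts $H'$.

\medskip
Rounding introduces bias, and one might hope that a more careful treatment of the negative entries would cancel most of it. Our first theorem shows that this is impossible. In the \emph{uniform flipping} model,
\[
C_{yj}=\lambda\ind\{y=j\}+\beta/m\,,\qquad 0<\beta<1\,,\qquad\lambda=1-\beta\,.
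\]
The label accuracy is $\alpha=\lambda+\beta/m$, and $1/\lambda\le\|C^{-1}\|_\infty\le2/\lambda$.

\begin{theorem}\label{thm:flip}
Under uniform flipping, for all $k\ge1$, $m\ge2$ and $1\le n\le N$,
\[
10^{-4}\,\Psi\;\le\;\Delta_n(N,k)\;\le\;\sqrt2\,\Psi\,,\qquad\text{where}\quad
\Psi=\min\Big\{1,\;n\beta,\;\frac n\lambda\sqrt{\frac{\beta km}{N}}\Big\}\,.
\]
The upper bound is attained by the sampler above or by copying $n$ training examples.
\end{theorem}

The proof is in Appendix~\ref{app:flip}. Copying is optimal up to a constant factor until $N$ reaches $km/(\beta\lambda^2)$. An error $\epsilon\ll\beta$ for one output takes $N\asymp\beta km/(\lambda\epsilon)^2$ examples. If $\beta$ is bounded away from zero, this is the number that \eqref{eq:rcgan} prescribes for learning all of $P$. The same total error for $n$ outputs takes $n^2$ times as many examples.

The error can be detected by the discriminators that RCGAN uses.

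\begin{remark}\label{rem:proj}
Let $\cX$ be any domain. Let $\psi_1,\dots,\psi_k$ be bounded nonnegative features, such as ReLU units on a compact set, and suppose that $\psi_j(x_i)=\ind\{i=j\}$ at some points $x_1,\dots,x_k$. If $\cF$ contains the projection discriminators $(x,y)\mapsto\sum_jV_{yj}\psi_j(x)$ with $|V_{yj}|\le1$, then the lower bound of Theorem~\ref{thm:flip} for $n=1$ holds with $d_\cF$ in place of $\tv$.
\end{remark}

\section{Theoretical analysis of arbitrary samplers}

The main lower bounds rest on one observation. Given the training set, the probability that a sampler outputs a particular pair $(x,y)$ is a nonnegative statistic $g$. Suppose that three laws of the training set have densities with $r_1\le2\sqrt{r_0r_2}$. Then Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E_1g\;\le\;2\sqrt{\E_0g\cdot\E_2g}\,.
\end{equation}
If the true probabilities of $(x,y)$ are $0$, $\tau$ and about $2\tau$, they violate \eqref{eq:cs}. The sampler must then miss one of them by order $\tau$.

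We need the condition on the densities for \emph{every} training set, because a sampler can exploit rare ones in which $x$ occurs unusually often. To obtain it, we slightly lower the mass of $x$ in the middle distribution. Each occurrence of $x$ then counts against the middle distribution at least as much as its label can count in favor. The only loss comes from renormalizing, and it is smaller by a factor of $k$.

\subsection{General confusion matrices}

An observed label $j$ \emph{certifies} the class $y$ if $C_{yj}>0$ and $C_{y'j}=0$ for all $y'\ne y$.

\begin{assume}\label{as:hard}
The matrix $C$ has rank $m$, and some class is certified by no observed label.
\end{assume}

If $C$ is square and every class is certified, then $C$ is a permutation matrix. Hence every other invertible confusion matrix satisfies Assumption~\ref{as:hard}.

\begin{theorem}\label{thm:general}
Let $k\ge1$ and $1\le n\le N$.
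\begin{enumerate}
\item If every class is certified by some label, then $\Delta_n(N,k)\le\Prob(\mathrm{Binomial}(N,c)<n)$.
\item Under Assumption~\ref{as:hard}, $\Delta_n(N,k)\asymp\min\{1,\,n\sqrt{k/N}\}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:general} contains the proof. The theorem separates missing labels from wrong labels. One clean example costs $O(\log(1/\epsilon))$ examples in the first case and $\Theta(k/\epsilon^2)$ in the second, for small $\epsilon$. The approximation bounds of \cite{TKLO,TOK} have the same form in both cases.

\subsection{Bounds for neural network distances}

Now let $\cX=[0,1]^d$. For $s>0$ let $\|\cdot\|_{C^s}$ be the H\"older norm. It is the maximum of the sup norms of all derivatives of order at most $\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of top order. Let $\|\cdot\|_{C^0}$ be the sup norm on measurable functions.

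Let $\cP_s$ consist of the distributions whose densities satisfy $\|p(\cdot,y)\|_{C^s}\le2$ for all $y$, and put
\[
\cF_\gamma=\{f:\|f(\cdot,y)\|_{C^\gamma}\le1\text{ for all }y\}\,.
\]
This class satisfies the inclusion condition of \cite{TKLO}. Up to constants, $\gamma=0$ gives total variation and $\gamma=1$ gives the Wasserstein distance.

\begin{theorem}\label{thm:holder}
Under Assumption~\ref{as:hard}, let $s,\gamma\ge0$ with $\gamma\ne d/2$. Then
\[
\inf_S\sup_{P\in\cP_s}d_{\cF_\gamma}\big(P,S\tP^N\big)\;\asymp\;
\inf_{\widehat Q}\sup_{P\in\cP_s}\E\,d_{\cF_\gamma}\big(P,\widehat Q\big)\;\asymp\;
N^{-\min\{\frac{s+\gamma}{2s+d},\,\frac12\}}\,,
\]
where $S$ has one output and $\widehat Q$ is any estimator based on $N$ noisy examples. The constants depend on $C,s,\gamma,d$.
\end{theorem}

We prove this in Appendix~\ref{app:holder}. The rate of the middle term is the usual one \cite{Liang,Singh}. The new part is the lower bound on the left term, which is zero for clean labels. Any fixed amount of label flipping brings the full curse of dimensionality to a single output.

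\subsection{The exact error for small samples}

When $N$ is much smaller than $k$ we can identify the constant. Suppose that the label marginal $P_Y=p$ is known and has positive entries, and that we want one point from a given class $y$. The purest noisy class for this purpose contains a fraction
\[
\pi_y=\max_{j:\,(pC)_j>0}\frac{p_yC_{yj}}{(pC)_j}\;\ge\;p_y
\]
of examples from class $y$. Let $\Delta^{(y)}(N,k)$ be the minimax total variation distance between the law of the output point and $P_{X|Y=y}$, over all $P$ on $[k]\times[m]$ with $P_Y=p$.

\begin{theorem}\label{thm:exact}
For every confusion matrix $C$, with constants depending on $C$ and $p$,
\[
1-\pi_y-K\sqrt{N/k}\;\le\;\Delta^{(y)}(N,k)\;\le\;1-\pi_y+e^{-cN}\,.
\]
Under uniform flipping, with $K$ depending only on $m$,
\[
1-\alpha-K\sqrt{N/k}\;\le\;\Delta_1(N,k)\;\le\;1-\alpha\,.
\]
Both lower bounds hold even if $Y$ is known to be a function of $X$.
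\end{theorem}

The proof, in Appendix~\ref{app:exact}, uses a different argument. Once $N\gg\sqrt k$, some points occur several times, and their labels can be denoised by a vote. We hide a few heavy points of small total mass, so that a repeated point is usually not a typical point of its class. Thus, under uniform flipping with $N=o(k)$, no method improves on the worst-case error $1-\alpha$ of the ideal Biased GAN by more than $o(1)$.

\section{Two cheaper samplers}

The hard instances for Theorem~\ref{thm:general} at error $\epsilon$ have marginals within a factor $1\pm O(\epsilon^2)$ of uniform. This small uncertainty is essential. If $P_X$ is exactly uniform, the most frequent training point, with ties broken at random, is itself uniform. We can output that point and estimate its label from its own occurrences.

\begin{theorem}\label{thm:uniform}
Let $t(N,k)$ be the expected maximum load when $N$ balls are thrown independently and uniformly into $k$ bins. Let $\Delta_1^{\rm unif}(N,k)$ be \eqref{eq:delta} with $n=1$ and with the supremum restricted to distributions with uniform $P_X$. Under Assumption~\ref{as:hard}, for all $N,k\ge1$,
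\[
\Delta_1^{\rm unif}(N,k)\;\asymp\;t(N,k)^{-1/2}\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. For fixed $\xi\in(0,1)$ and large $k$, the usual birthday estimate gives $t(\lceil k^{1-\xi}\rceil,k)\asymp1/\xi$. A fixed small error $\epsilon$ therefore costs $k^{1-\Theta(\epsilon^2)}$ examples. Learning still costs order $k/\epsilon^2$ in this model.

The second relaxation leaves $P$ unrestricted, but lets the sampler read examples one at a time and decide when to stop. This saves a factor of $1/\epsilon$ and nothing in $k$, as we prove in Appendix~\ref{app:stop}.

\begin{theorem}\label{thm:stop}
Under Assumption~\ref{as:hard}, let $\cX=[k]$ and $0<\epsilon\le c$. Among sequential samplers with one output and total variation error at most $\epsilon$ for every $P$, the least worst-case expected number of examples is $\Theta(k/\epsilon)$.
\end{theorem}

\section{Conclusion}

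For the worst-case models in Theorems~\ref{thm:general} and~\ref{thm:holder}, and any fixed confusion matrix satisfying Assumption~\ref{as:hard}, generating one clean example has the same rate as learning the distribution. For uniform flipping at a rate bounded away from zero, the dependence of the RCGAN guarantee on the noise, the number of classes and the domain size is necessary even for one output.

We have not determined the sharp dependence on $C$ beyond uniform flipping. Our lower bounds also do not extend to every generator class. For example, let $Y$ be uniform on $\{\pm1\}$ and $X\sim\mathcal N(Y\theta,I_d)$ with $\|\theta\|_2\le1$, under uniform flipping with $\lambda^2N\ge1$. Given the labels, $(\lambda N)^{-1}\sum_i\tY_iX_i$ has law $\mathcal N(\zeta\theta,I_d/(\lambda^2N))$, where $\zeta=(\lambda N)^{-1}\sum_iY_i\tY_i$. Add Gaussian noise to make the covariance $I_d$, a device also used in private sampling \cite{GHKM}, and multiply by a fresh label. The error is at most $\E|\zeta-1|/2\le1/(2\lambda\sqrt N)$ in every dimension, while learning $\theta$ needs order $d$ examples. It remains open to characterize the generator classes for which one clean example is cheaper than learning.

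\appendix
\section*{Appendix}

\section{Notation and lemmas}

\subsection{Additional notation}

Our families of distributions are indexed by $\omega\in\{0,1,2\}^{\mathcal I}$ for a finite set $\mathcal I$. When $\omega$ and a coordinate $i$ are fixed, a subscript $u\in\{0,1,2\}$ refers to the index obtained by setting $\omega_i=u$ and keeping the other coordinates. Inequalities and square roots of vectors and functions are taken pointwise.

\subsection{Supporting lemmas}

\begin{lemma}[Three-point bound]\label{lem:three}
For each $\omega$, let $R_\omega$ be a finite measure with density $r_\omega$ with respect to a common measure. For $i\in\mathcal I$, let $g^i$ be a bounded nonnegative function and let $\mu^i_\omega$ be a real number. Suppose that for some $\tau>0$ and all $\omega$ and $i$,
\[
\text{\rm(a)}\quad r_1\le2\sqrt{r_0r_2}\,,\qquad\qquad
\text{\rm(b)}\quad\mu^i_0=0,\quad\mu^i_1\ge\tau,\quad\mu^i_2\le8\tau\,.
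\]
Then some $\omega$ satisfies $\sum_i\big|\int g^i\,dR_\omega-\mu^i_\omega\big|\ge|\mathcal I|\,\tau/96$.
\end{lemma}

\begin{proof}
Fix $\omega$ and $i$. Put $G_u=\int g^i\,dR_u$ and $D_u=|G_u-\mu^i_u|$. By (a), Cauchy--Schwarz and the inequality of arithmetic and geometric means,
\[
\tau-D_1\;\le\;G_1\;\le\;2\sqrt{G_0G_2}\;\le\;16G_0+\frac{G_2}{16}\;\le\;16D_0+\frac{8\tau+D_2}{16}\,.
\]
Hence $(D_0+D_1+D_2)/3\ge\tau/96$. For a uniformly random $\omega$, each term of the sum therefore has expectation at least $\tau/96$.
\end{proof}

\begin{lemma}[Error of the rounding sampler]\label{lem:upper}
Let $v=\max_y\sum_jC_{yj}\|A_{j\cdot}-e_y\|_2^2$. The sampler of Section~\ref{sec:sampler} has total variation error at most $n\sqrt{kmv/N}$.
\end{lemma}

\begin{proof}
Let $H$ be the array of clean counts. Given the clean examples, $\widehat H-H$ is a sum of $N$ independent arrays, which have mean zero because $CA=I$. So $\E\|\widehat H-H\|_2^2\le Nv$ and $\E\|\widehat H-H\|_1\le\sqrt{kmNv}$. Since $H$ is a candidate in the rounding step, $\|H'-H\|_1\le2\|\widehat H-H\|_1$.

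Arrange the multiset $H'$ in a list that differs from the list of clean examples in $\|H'-H\|_1/2$ positions. Read both lists at the same $n$ distinct positions, chosen uniformly at random and independently of the data. One list gives the output of the sampler, and the other gives a draw from $P^n$. They differ with probability at most $n\,\E\|H'-H\|_1/(2N)\le n\sqrt{kmv/N}$.
\end{proof}

We next build a family of hard instances under Assumption~\ref{as:hard}. Say that class $1$ has no certifying label. Let $\bar p$ be uniform on $\{2,\dots,m\}$, and put $q=\bar pC$ and $z=(e_1-\bar p)C$. If $q_j=0$ then $C_{1j}=0$, since otherwise $j$ would certify class $1$. So there is a constant $L\ge1$ with $|z_j|\le Lq_j$ for all $j$.

Let $\nu$ be a probability measure on $\cX$. Let $\phi_1,\dots,\phi_k:\cX\to[0,1]$ have disjoint supports and satisfy $\int\phi_i^2\,d\nu=\sigma/k$, where $0<\sigma\le1$. For $0<a\le1/(4L)$ and $\omega\in\{0,1,2\}^k$, define
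\[
\eta_\omega(x)=\bar p+a\sum_i\omega_i\phi_i(x)\,(e_1-\bar p)\,,\qquad
w_\omega(x)=1-L^2a^2\sum_{i:\,\omega_i=1}\phi_i(x)^2\,,\qquad
W_\omega=\int w_\omega\,d\nu\,.
\]
Each $\eta_\omega(x)$ is a distribution on $[m]$, and $w_\omega,W_\omega\in[15/16,1]$. Let $P_\omega$ have density $w_\omega\eta_\omega/W_\omega$ with respect to $\nu$ and counting measure.

\begin{lemma}\label{lem:family}
For all $\omega$ and $i$,
\begin{gather}
\big(1-L^2a^2\phi_i(x)^2\big)\,\eta_1(x)C\;\le\;\sqrt{\eta_0(x)C\cdot\eta_2(x)C}\,,\label{eq:star}\\
\frac{15}{16}\cdot\frac{\omega_ia\sigma}{k}\;\le\;\E_{P_\omega}\big[\phi_i(X)\ind\{Y=1\}\big]\;\le\;\frac{16}{15}\cdot\frac{\omega_ia\sigma}{k}\,.\label{eq:target}
\end{gather}
If also $a\le\sqrt{k/N}/(4L)$, then $R_\omega=\tP_\omega^N$ satisfies condition (a) of Lemma~\ref{lem:three}.
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:star} vanish at labels $j$ with $q_j=0$. At any other label, $(\eta_u(x)C)_j=q_j(1+u\xi)$ wherever $\phi_i(x)>0$, with $\xi=a\phi_i(x)z_j/q_j$ and $|\xi|\le La\phi_i(x)\le1/4$. There \eqref{eq:star} follows from
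\[
\frac{1+2\xi}{(1+\xi)^2}=1-\frac{\xi^2}{(1+\xi)^2}\;\ge\;1-\frac{16}{9}\xi^2\;\ge\;(1-\xi^2)^2\,.
\]
Where $\phi_i(x)=0$, the three vectors coincide. The bounds \eqref{eq:target} follow from $w_\omega,W_\omega\in[15/16,1]$.

We have $w_0=w_2$ and $w_1=(1-L^2a^2\phi_i^2)w_0$, and so $W_0=W_2=W_1+L^2a^2\sigma/k$. By \eqref{eq:star}, the densities satisfy
\[
\tP_1\;\le\;\frac{W_0}{W_1}\sqrt{\tP_0\tP_2}\;\le\;\Big(1+\frac{2L^2a^2}{k}\Big)\sqrt{\tP_0\tP_2}\,.
\]
The $N$th power of the last factor is at most $e^{1/8}<2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:flip} and Remark~\ref{rem:proj}}\label{app:flip}

{\bf Upper bound.} Copying $n$ examples has error at most $\min\{1,n\beta\}$. For the rounding sampler, $A_{j\cdot}-e_y=(e_j-C_{y\cdot})/\lambda$. Thus
\[
v=\frac{1-\|C_{y\cdot}\|_2^2}{\lambda^2}\le\frac{1-\alpha^2}{\lambda^2}\le\frac{2\beta}{\lambda^2}\,,
\]
and Lemma~\ref{lem:upper} applies.

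\medskip\noindent
{\bf Hard instances.} To obtain the factor $m$, we perturb half of the classes independently. Let $\ell=\lfloor m/2\rfloor\ge m/3$, call the classes in $[\ell]$ \emph{rare}, and let $\mathcal I=[k]\times[\ell]$. Put
\[
b=\frac\beta m\,,\qquad
h=\min\Big\{\frac\lambda5,\;\frac{\lambda}{3n\beta},\;\sqrt{\frac{k}{11Nb}}\Big\}\,,\qquad
a=\frac{bh}{\lambda}\,.
\]
For rare $y$, set $\eta_\omega(x,y)=b\big((1+h)^{\omega_{xy}}-1\big)/\lambda$. Its three possible values are $0$, $a$ and $(2+h)a\le2.2a$. The rare classes have total probability at most $1.1ma\le1/(2n)$. Spread the remaining probability equally over the other classes. Define
\[
w_\omega(x)=(1+6bh^2)^{-\#\{y:\,\omega_{xy}=1\}}\,,\qquad
W_\omega=\sum_xw_\omega(x)\,,\qquad
P_\omega(x,y)=\frac{w_\omega(x)\,\eta_\omega(x,y)}{W_\omega}\,.
\]
Then $1\ge w_\omega(x)\ge e^{-3\beta h^2}\ge0.88$.

\medskip\noindent
{\bf Condition (a).} Given $X=x$, the noisy label has distribution $q_\omega(x,\cdot)=\lambda\eta_\omega(x,\cdot)+b$. A rare label $y$ has probability $b(1+h)^{\omega_{xy}}$. The other labels share equally the remaining mass $U_\omega(x)$, which is at least $1-1.2^2/2>1/4$.

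Fix $\omega$ and a coordinate $(x,y)$. At the point $x$, every rare label satisfies $q_1=\sqrt{q_0q_2}$. For the other labels, $U_1=U_0-bh$ and $U_2=U_0-2bh-bh^2$. Since $b\le1/2$ and $U_0,U_2\ge1/4$,
\[
U_1^2=U_0U_2+bh^2(U_0+b)\;\le\;(1+12bh^2)\,U_0U_2\;\le\;(1+6bh^2)^2\,U_0U_2\,.
\]
At $x$ we have $w_0=w_2=(1+6bh^2)w_1$, so $w_1q_1\le\sqrt{w_0q_0\cdot w_2q_2}$. At all other points this holds with equality. Also $W_0=W_2\le W_1+6bh^2$ and $W_1\ge0.88k$. Therefore
\[
\tP_1\;\le\;(1+7bh^2/k)\sqrt{\tP_0\tP_2}\,.
\]
The $N$th power of the factor is at most $e^{7/11}<2$, so (a) holds for $R_\omega=\tP_\omega^N$.

\medskip\noindent
{\bf Condition (b).} For $i=(x,y)\in\mathcal I$, let $E_i$ be the event that some output has a rare label and the first such output is $(x,y)$. These events are disjoint. Let $g^i$ be the probability of $E_i$ under the sampler, given the training set, and let $\mu^i_\omega=P_\omega^n(E_i)$. If $\rho\le1/(2n)$ is the probability of a rare label under $P_\omega$, then
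\begin{equation}\label{eq:first}
\mu^i_\omega=P_\omega(x,y)\sum_{j=0}^{n-1}(1-\rho)^j\;\in\;\Big[\frac n2P_\omega(x,y),\;nP_\omega(x,y)\Big]\,.
\end{equation}
We have $P_0(x,y)=0$, $P_1(x,y)\ge0.88a/k$ and $P_2(x,y)\le2.5a/k$. So (b) holds with $\tau=0.44na/k$.

By Lemma~\ref{lem:three} and disjointness, some $\omega$ satisfies
\[
\tv\big(S\tP_\omega^N,P_\omega^n\big)\;\ge\;\frac12\cdot\frac{k\ell\tau}{96}\;\ge\;\frac{nma}{1400}\,.
\]
Finally, $nma=n\beta h/\lambda\ge\Psi/5$. This proves the theorem.

For Remark~\ref{rem:proj}, take $n=1$ and place the same instances on $x_1,\dots,x_k$. Let $g^{(j,y)}$ be the conditional expectation of $\psi_j(\hX)\ind\{\hY=y\}$ given the training set, where $(\hX,\hY)$ is the output. It is nonnegative, and the numbers $\mu^i_\omega$ are unchanged. A choice of $V_{yj}\in\{0,\pm1\}$ shows that $d_\cF$ is at least the sum in Lemma~\ref{lem:three}. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

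For part 1, let $j(y)$ certify $y$, and put $c=\min_yC_{y,j(y)}$. Accept an example $(x,j(y))$ with probability $c/C_{y,j(y)}$ and give it the label $y$. Discard all other examples. Each example is accepted with probability $c$, and the accepted ones are independent draws from $P$. The sampler fails only if fewer than $n$ are accepted.

For part 2, the upper bound is Lemma~\ref{lem:upper}. For the lower bound, use Lemma~\ref{lem:family} with $\nu$ uniform on $[k]$, $\phi_i=\ind_{\{i\}}$, $\sigma=1$ and
\[
a=\frac1{4L}\min\Big\{\frac1n,\sqrt{\frac kN}\Big\}\,.
\]
Condition (a) holds. Treat class $1$ as the only rare class, and define $E_i$, $g^i$ and $\mu^i_\omega$ as in Appendix~\ref{app:flip}. Class $1$ has probability at most $2a\le1/(2n)$, so \eqref{eq:first} applies. With \eqref{eq:target} it gives $\mu^i_0=0$, $\mu^i_1\ge\frac{15}{32}na/k$ and $\mu^i_2\le\frac{32}{15}na/k$. Thus (b) holds with $\tau=\frac{15}{32}na/k$. Lemma~\ref{lem:three} gives $\Delta_n\ge k\tau/192\ge c\min\{1,n\sqrt{k/N}\}$. \qed

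\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

By \eqref{eq:jensen}, it suffices to bound the error of samplers from below and that of one estimator from above. Here constants may depend on $C,s,\gamma,d$.

\medskip\noindent
{\bf Lower bound.} Fix a nonzero smooth function $\phi:\mathbb R^d\to[0,1]$ supported in $[1/4,3/4]^d$. For an integer $M\ge1$, split $[0,1]^d$ into $k=M^d$ equal cubes, and let $\phi_i$ be $\phi$ rescaled to the $i$th cube. Use Lemma~\ref{lem:family} with Lebesgue measure, $\sigma=\int\phi^2$ and
\[
a=c\min\big\{M^{-s},\sqrt{M^d/N}\big\}\,.
\]
By scaling, and because the supports are at distance at least $1/(2M)$ from each other,
\begin{equation}\label{eq:bump}
\Big\|\sum_ib_i\phi_i^{\,e}\Big\|_{C^r}\le KM^r\qquad\text{for }|b_i|\le2,\quad e\in\{1,2,3\},\quad r\in\{s,\gamma\}\,.
\end{equation}
Expanding the product $w_\omega\eta_\omega$ shows that each class density of $P_\omega$ has $C^s$ norm at most $\frac{16}{15}(1+KaM^s)$. For small enough $c$, therefore, $P_\omega\in\cP_s$ and condition (a) holds.

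Let $g^i$ be the conditional expectation of $\phi_i(\hX)\ind\{\hY=1\}$ given the training set, and let $\mu^i_\omega$ be the expectation in \eqref{eq:target}. Then (b) holds with $\tau=\frac{15}{16}a\sigma/k$. By \eqref{eq:bump}, the class $\cF_\gamma$ contains $K^{-1}M^{-\gamma}\sum_ib_i\phi_i(x)\ind\{y=1\}$ for all signs $b_i$. Lemma~\ref{lem:three} now gives an $\omega$ with
\[
d_{\cF_\gamma}\big(P_\omega,S\tP_\omega^N\big)\;\ge\;c\,M^{-\gamma}\min\big\{M^{-s},\sqrt{M^d/N}\big\}\,.
\]
The choices $M=\lceil N^{1/(2s+d)}\rceil$ and $M=1$ give the two exponents.

\medskip\noindent
{\bf Upper bound.} We use the standard projection estimator with debiased labels. Let $\Pi_l$ be the orthogonal projection in $L^2$ onto functions that are polynomials of degree at most $\lceil\max\{s,\gamma\}\rceil$ on each dyadic cube of side $2^{-l}$, and put $\Pi_{-1}=0$. The ranges are nested and have dimension at most $K2^{ld}$. Taylor's theorem gives $\|f-\Pi_lf\|_2\le K2^{-lr}\|f\|_{C^r}$ for $r\in\{s,\gamma\}$.

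Fix a class $y$ and write $p=p(\cdot,y)$. For each $\varphi$ in an orthonormal basis of the range of $\Pi_J$ adapted to the nested ranges, estimate $\langle p,\varphi\rangle$ by $N^{-1}\sum_iA_{\tY_iy}\varphi(X_i)$. This estimate is unbiased. Its variance is at most $K/N$, because $P_X$ has density at most $2m$. The resulting function $\widehat p$ satisfies $\E\|\Pi_l(\widehat p-p)\|_2\le K\sqrt{2^{ld}/N}$ for $l\le J$. For any $f$,
\[
|\langle f,\widehat p-p\rangle|\;\le\;\|f-\Pi_Jf\|_2\,\|p-\Pi_Jp\|_2+\sum_{l=0}^J\|(\Pi_l-\Pi_{l-1})f\|_2\,\|\Pi_l(\widehat p-p)\|_2\,.
\]
Summing over classes, the signed estimate has expected $d_{\cF_\gamma}$ error at most
\[
K2^{-J(s+\gamma)}+KN^{-1/2}\sum_{l=0}^J2^{l(d/2-\gamma)}\,.
\]
For $2^J\asymp N^{1/(2s+d)}$ and $\gamma\ne d/2$, this has the stated order. Let $\widehat Q$ be a probability density that is closest to the signed estimate in $d_{\cF_\gamma}$ up to $1/N$, chosen from a countable $L^1$-dense set. Its error is at most twice that of the signed estimate, plus $1/N$. \qed

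\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

{\bf Upper bounds.} Let $j$ attain the maximum in $\pi_y$. Output the first training point with observed label $j$. One exists except with probability $(1-(pC)_j)^N$, and its law is a mixture giving weight $\pi_y$ to $P_{X|Y=y}$. For $\Delta_1$, copy one training example.

\medskip\noindent
{\bf Hard instances.} Let $p_*=\min_{y'}p_{y'}\le1/2$, and put
\[
k_0=\lfloor p_*k/(4m)\rfloor\,,\qquad\delta=2\sqrt{N/(p_*k_0)}\,.
\]
The lower bounds are trivial unless $k/N$ exceeds a large constant depending on $p_*$ and $m$. So we may assume $k_0\ge p_*k/(8m)$ and $\delta\le1/2$, which gives $2N\le k_0$.

Assign \emph{types} to the points of $[k]$ uniformly at random, subject to the following counts. Each class $y'$ has $k_0$ \emph{light} points of mass $(1-\delta)p_{y'}/k_0$ and $2N$ \emph{heavy} points of mass $\delta p_{y'}/(2N)$. All of these have the true label $y'$. The remaining points, at least $3k/4$ in number, are \emph{null} and have mass zero. Every assignment gives a distribution with $P_Y=p$ and deterministic labels.

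We claim that for every training set of positive probability and every point $x$,
\begin{equation}\label{eq:post}
\Prob\big(x\text{ is a light point of class }y\mid\text{training set}\big)\;\le\;\pi_y+N/k_0\,.
\end{equation}

\medskip\noindent
{\bf Proof of the claim.} For a type $\theta$, let $k_\theta$ be the number of points of that type, and let $\Pi(\theta)$ be the posterior probability that $x$ has it. Let $\Lambda(\theta)$ be the product of $\tP(x,\tY_i)$ over the examples with $X_i=x$, computed when $x$ has type $\theta$. An empty product equals $1$.

From now on let $\theta$ be the light type of class $y$. We may assume $\Pi(\theta)>0$, so that $\Lambda(\theta)>0$. Take an assignment in which $x$ has type $\theta$, and a type $\theta'\ne\theta$. At least $k_{\theta'}-N$ points of type $\theta'$ do not occur in the training set. Exchanging the type of $x$ with that of one such point multiplies the likelihood by $\Lambda(\theta')/\Lambda(\theta)$. Each resulting assignment arises in at most $k_0$ ways. Therefore
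\begin{equation}\label{eq:switch}
\Pi(\theta')\;\ge\;\Pi(\theta)\cdot\frac{k_{\theta'}-N}{k_0}\cdot\frac{\Lambda(\theta')}{\Lambda(\theta)}\,.
\end{equation}
This also holds trivially for $\theta'=\theta$. There are three cases.
\begin{enumerate}
\item If $x$ does not occur, take $\theta'$ to be the null type. The likelihood ratio is $1$ and $k_{\theta'}-N\ge k/2$. So $\Pi(\theta)\le2k_0/k\le p_*\le\pi_y$.
\item If $x$ occurs once, with label $j$, sum \eqref{eq:switch} over the $m$ light types. This gives $\Pi(\theta)(1-N/k_0)\le p_yC_{yj}/(pC)_j\le\pi_y$.
\item If $x$ occurs at least twice, take $\theta'$ to be the heavy type of class $y$. The ratio of the two masses is at least $\delta k_0/(2N)=\sqrt{k_0/(p_*N)}\ge1$. So the likelihood ratio is at least $k_0/(p_*N)$, and $\Pi(\theta)\le p_*\le\pi_y$.
\end{enumerate}
This proves \eqref{eq:post}.

\medskip\noindent
{\bf Lower bounds.} Given the training set, the output is independent of the assignment. By \eqref{eq:post}, it is a light point of class $y$ with probability at most $\pi_y+N/k_0$, on average over assignments. Under $P_{X|Y=y}$, these points have probability $1-\delta$. So for some assignment the error is at least $1-\pi_y-\delta-N/k_0$.

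For uniform flipping take $p$ uniform, so that $\pi_y=\alpha$ for every $y$. The set of pairs $(x,y)$ with $x$ a light point of class $y$ has probability $1-\delta$ under $P$. By \eqref{eq:post}, the output lies in it with average probability at most $\alpha+N/k_0$. \qed

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Let $T\ge1$ be the largest number of occurrences of a point among $X_1,\dots,X_N$, and let $t=\E T$. If $T_i$ is the same quantity with $X_i$ deleted, then $0\le T-T_i\le1$ and $\sum_i(T-T_i)\le T$. For any nonnegative function of independent variables with these two properties, \cite{BLM} proves that
\[
\Prob(T\ge t+u)\le e^{-u^2/(2t+2u/3)}\,,\qquad\Prob(T\le t-u)\le e^{-u^2/(2t)}\qquad(u>0)\,.
\]

\noindent
{\bf Upper bound.} Choose $\hX$ uniformly among the most frequent points. By symmetry it is uniform on $[k]$. Given $X_1,\dots,X_N$ and $\hX=x$, the $T$ labels observed at $x$ are independent draws from $P_{Y|X=x}C$. Apply the sampler of Lemma~\ref{lem:upper} to them, with a one-point domain. The error is at most
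\[
\sqrt{mv}\;\E T^{-1/2}\;\le\;\sqrt{mv}\,\big(\sqrt{2/t}+e^{-t/8}\big)\;\le\;Kt^{-1/2}\,.
\]

\noindent
{\bf Lower bound.} Let $B\ge3$ be a constant and let $E=\{T\le2Bt\}$. The upper tail bound gives $\Prob(E^c)\le e^{-Bt/2}$. Take $\eta_\omega$ from Lemma~\ref{lem:family}, with $\phi_i=\ind_{\{i\}}$ and $a=1/(4L\sqrt{Bt})$. This time use the uniform marginal, $P_\omega(x,\cdot)=\eta_\omega(x)/k$, and let $R_\omega$ be $\tP_\omega^N$ restricted to $E$.

On $E$ the point $i$ occurs at most $2Bt$ times. So \eqref{eq:star} gives condition (a), because $(1-L^2a^2)^{-2Bt}\le e^{1/4}<2$. Let $g^i$ be the conditional probability of the output $(i,1)$, and let $\mu^i_\omega=\omega_ia/k$. Then (b) holds with $\tau=a/k$. Since $\sum_ig^i\le1$, removing the restriction to $E$ changes the sum in Lemma~\ref{lem:three} by at most $\Prob(E^c)$. Hence
\[
2\Delta_1^{\rm unif}(N,k)\;\ge\;\frac{1}{384L\sqrt{Bt}}-e^{-Bt/2}\,.
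\]
Choose $B$ so that $\sqrt u\,e^{-u/2}\le1/(768L)$ for all $u\ge B$. As $t\ge1$, the right side is at least $ct^{-1/2}$. \qed

\section{Proof of Theorem~\ref{thm:stop}}\label{app:stop}

{\bf Lower bound.} Suppose that a sampler has error at most $\epsilon$ and reads at most $\bar N$ examples in expectation, for every $P$. Stop it after $N=\lfloor\bar N/\epsilon\rfloor+1$ examples. By Markov's inequality its error is then at most $2\epsilon$. For small $\epsilon$, Theorem~\ref{thm:general} forces $N\ge ck/\epsilon^2\ge2$. Thus $\bar N\ge\epsilon(N-1)\ge ck/(2\epsilon)$.

\medskip\noindent
{\bf Upper bound.} Output the first observed point, $\hX=X_1=x$. Later occurrences of $x$ supply independent noisy labels from $P_{Y|X=x}C$. To choose the output label, we compare one uniform variable with increasingly accurate estimates, an idea used for Bernoulli factories in \cite{LKPR}.

Let $F_y=\Prob(Y\le y\mid X=x)$ for $y<m$, and draw $U$ uniformly from $[0,1]$. The label $1+\#\{y<m:F_y<U\}$ has the desired law. At stage $l=1,\dots,J$, collect
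\[
n_l=\lceil2^{2l+3(J-l)/4}\rceil
\]
fresh labels, and let $\widehat F_{y,l}$ be the average of $\sum_{y'\le y}A_{\tY y'}$ over them. This is an average of bounded independent variables with mean $F_y$, so $\E(\widehat F_{y,l}-F_y)^4\le K/n_l^2$. Call stage $l$ \emph{decisive} if $|U-\widehat F_{y,l}|>2^{-l}$ for all $y<m$. Stop at the first decisive stage, or at stage $J$, and output the label $1+\#\{y<m:\widehat F_{y,l}<U\}$.

For the analysis, generate all the estimates in advance, independently of $U$. Stage $l$ fails to be decisive with probability at most $2m2^{-l}$. If a decisive stage $l$ gives the wrong label, then for some $y$ the variable $U$ lies between $F_y$ and $\widehat F_{y,l}$, at distance more than $2^{-l}$ from the latter. For each $y$ this has probability at most
\[
\E\big(|\widehat F_{y,l}-F_y|-2^{-l}\big)_+\;\le\;8^l\,\E(\widehat F_{y,l}-F_y)^4\;\le\;K2^{-J}2^{-(J-l)/2}\,.
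\]
Sum over $y$ and $l$, and add the probability that stage $J$ is not decisive. The total error is at most $K2^{-J}$.

Stage $l$ is reached with probability at most $4m2^{-l}$, so the expected number of labels used is at most $\sum_l4m2^{-l}n_l\le K2^J$. The waiting times between occurrences of $x$ have mean $1/P_X(x)$ and are independent of these labels and of $U$. Averaging over $x\sim P_X$, the expected number of examples is at most $1+Kk2^J$. Taking $2^J$ to be of order $1/\epsilon$, with a large enough constant, completes the proof. \qed

\end{document}
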